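# FRAMES ABOUT ARBITRARY CENTERS: SHARP GRADIENT BOUNDS FOR ADMISSIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how closely a simple descent method can certify stationarity when its frame points lie in an admissible set and its frame center is arbitrary. The problem is unconstrained, the gradient is $L$-Lipschitz, and the admissible set is any locally finite subset of $\mathbb R^n$ with finite covering radius $r$. Suppose it is known only that $n+k$ admissible points, $1\le k\le n$, are no lower than the center. For the best choice of points and the worst center, the resulting bound on the gradient is of order $Lrn/\sqrt k$. This holds from above and from below for every such set, so no arrangement of admissible points improves on another of equal covering radius by more than a constant factor. When the points must form a positive basis, the best bound lies between $Lrn/2$ and $35Lr(n+1)$, and a frame attaining the latter is found with $O(n)$ nearest point calculations. For general $k$ the upper bound is nonconstructive.

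**Key words.** derivative-free optimization, frame-based methods, admissible sets, positive bases, cosine measure, quantitative Steinitz theorem

**AMS subject classifications.** 65K05, 90C56, 52A35

## 1. Introduction

This paper examines what a direct search method loses by letting its iterates leave the set on which it polls, and whether a good choice of that set can recover the loss. Attention is restricted to the unconstrained minimization of a function $f$ on $\mathbb R^n$, $n\ge2$, whose gradient has Lipschitz constant $L$.

In the pattern search methods of Torczon [15] and the grid-based methods of Coope and Price [5], an iterate is compared with neighboring points of a grid to which it belongs. In 2003, Price and Coope [13] relaxed this in two ways. Their Template D replaces the grid by an *admissible set* $\mathcal G$, which may have circular symmetries or random elements. It also lets the center $z$ of a frame lie anywhere. The search is kept finite by their condition G2, which asks that $\mathcal G$ contain a frame about every $z$. Under their assumptions, cluster points of the centers of quasi-minimal frames are stationary.

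That result is qualitative. It does not say how small $\nabla f(z)$ is when a frame is found to be minimal, or how this depends on $\mathcal G$. For a given frame the standard estimate uses the cosine measure of its directions [10]. The largest cosine measure of $n+1$ directions is $1/n$ (see [12]), and Tikhomirov [14] has shown that for $n+k$ directions it is $O(\sqrt k/n)$. Here, however, the directions cannot be chosen freely. They must point from a prescribed center into a prescribed set. Constructions such as that in [1] use a lattice mesh containing the center, and so do not apply.

Let $r$ be the covering radius of $\mathcal G$. An obvious approach is to enlarge an ideal configuration until moving each point by $r$ cannot spoil it. This gives a gradient bound of order $Lrn^2/k$ from $n+k$ points. It is shown herein that the correct order, at the worst center, is

$$
Lr\,\frac{n}{\sqrt k},\qquad 1\le k\le n, \tag{1.1}
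$$

for every locally finite $\mathcal G$ with $r<\infty$. The constants do not depend on $n$, $k$, or $\mathcal G$.

The frames in [13] are positive bases. About almost every center these have only $n+1$ points, and the best bound is then of order $Lrn$. In contrast, the coordinate frame about a point of a cubic grid gives $Lr$. Thus arbitrary centers cost a factor of order $n$. No admissible set avoids this factor, and none incurs a larger one.

The upper bound in (1.1) is related to the quantitative Steinitz theorem of Bárány, Katchalski, and Pach [3]. After an inversion about $z$, the version proved by Ivanov and Naszódi [9] gives a bound of order $Lrn^2$ from $2n$ points, and the conjecture stated in [9] corresponds to $Lr\sqrt n$. Theorems of that generality say nothing about fewer than $2n$ points, because a general positive spanning set need not contain a smaller one. The range covered by (1.1) is the whole interval from $n+1$ to $2n$.

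The main step is to find $n$ admissible vectors whose root mean square length is $O(r)$ and whose smallest singular value is at least $r$. At the center of a cell of the cubic grid such vectors are given by the approximately Hadamard matrices of Dong and Rudelson [8]. For an arbitrary set they are obtained here by combining a fixed point argument with a theorem of Marcus, Spielman, and Srivastava [11].

Section 2 defines the quantities being estimated. The lower bounds are given in section 3 and the matching upper bound in section 4. Section 5 describes an algorithm which generates frames for use in Template D, and section 6 contains concluding remarks.

## 2. Admissible sets and gradient bounds

Herein an admissible set is a set $\mathcal G\subset\mathbb R^n$ which has finitely many points in each bounded region, and whose covering radius

$$
r=\sup_{z\in\mathbb R^n} d(z),\qquad d(z)=\min_{x\in\mathcal G}\|x-z\|,
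$$

is finite. The first requirement is condition G1 of [13], and the second follows from G2 when frame sizes are bounded. Unsubscripted norms are 2-norms, and $\|\cdot\|_F$ is the Frobenius norm.

A set of vectors *positively spans* $\mathbb R^n$ if its nonnegative combinations fill $\mathbb R^n$. It is a *positive basis* if no proper subset does so, in which case it has between $n+1$ and $2n$ members [7]. A *frame* about $z$ is a set $\Phi$ for which $\Phi-z$ is a positive basis. Any finite set $\Phi$, whether a frame or not, is called *minimal* at $z$ if $f(x)\ge f(z)$ for all $x\in\Phi$.

The information contained in minimality is described by

$$
\mathcal C(z,\Phi)=\left\{g:\ g^T(x-z)\le\tfrac12\|x-z\|^2\ \ \forall x\in\Phi\right\},
\qquad
\Gamma(z,\Phi)=\sup_{g\in\mathcal C(z,\Phi)}\|g\|.
$$

Geometrically, $z+\mathcal C(z,\Phi)$ is the Voronoi cell of $z$ among the points of $\Phi$. It is bounded if and only if $\Phi-z$ positively spans $\mathbb R^n$. The following is the usual gradient estimate, written so that it is exact.

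**Theorem 2.1.** *Among all $f$ with $L$-Lipschitz gradient for which $\Phi$ is minimal at $z$, the supremum of $\|\nabla f(z)\|$ is $L\,\Gamma(z,\Phi)$. The supremum is unchanged if $f$ is restricted to quadratics with Hessian $LI$.*

*Proof.* For each $x\in\Phi$,

$$
0\le f(x)-f(z)\le\nabla f(z)^T(x-z)+\tfrac L2\|x-z\|^2,
$$

and so $-\nabla f(z)/L\in\mathcal C(z,\Phi)$. Conversely, if $g\in\mathcal C(z,\Phi)$, then $\Phi$ is minimal at $z$ for $f(x)=\frac L2\|x-z-g\|^2$, and $\nabla f(z)=-Lg$. $\square$

The cosine measure of a finite set $\mathcal V$ of nonzero vectors is

$$
\operatorname{cm}(\mathcal V)=\min_{\|u\|=1}\ \max_{v\in\mathcal V}\ u^Tv/\|v\|.
$$

For a positive spanning set it is the radius of the largest ball about the origin inside the convex hull of the normalized vectors. If $z\notin\Phi$ and $\Phi-z$ positively spans, the definitions give

$$
\frac{\min_{x\in\Phi}\|x-z\|}{2\operatorname{cm}(\Phi-z)}\le\Gamma(z,\Phi)\le\frac{\max_{x\in\Phi}\|x-z\|}{2\operatorname{cm}(\Phi-z)}. \tag{2.1}
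$$

A method may choose $\Phi$, but it must be prepared for any center. Accordingly, define

$$
\Gamma_k(\mathcal G)=\sup_{z\in\mathbb R^n}\ \inf\{\Gamma(z,\Phi):\ \Phi\subset\mathcal G,\ |\Phi|\le n+k\}.
$$

Let $\Gamma_+(\mathcal G)$ be defined in the same way, with the infimum taken over all frames $\Phi\subset\mathcal G$ about $z$. Neither definition limits the distance from $z$ to the points of $\Phi$.

## 3. The lower bounds

Frames are considered first. Positive bases with more than $n+1$ members require linear dependences which a typical center does not provide.

**Theorem 3.1.** *Let $\mathcal G$ be an admissible set. For almost every $z$, each frame $\Phi\subset\mathcal G$ about $z$ has exactly $n+1$ points and satisfies $\Gamma(z,\Phi)\ge n\,d(z)/2$. Hence $\Gamma_+(\mathcal G)\ge nr/2$.*

*Proof.* Since $\mathcal G$ is countable, almost every $z$ lies outside the affine hull of every $n$ points of $\mathcal G$. For such $z$, any $n$ of the vectors $x-z$, $x\in\mathcal G$, are linearly independent.

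Let $\Phi$ be a frame about $z$. By Carathéodory's theorem there are normalized vectors $v_0,\dots,v_n$ from $\Phi-z$ and weights $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_iv_i=0$. Linear independence forces every $\lambda_i$ to be positive. These $n+1$ vectors therefore positively span, and so they account for all of $\Phi$.

Number them so that $\lambda_0\le1/(n+1)$. The point $-\lambda_0v_0/(1-\lambda_0)$ lies on the facet of their convex hull opposite $v_0$, and its norm is at most $1/n$. Thus $\operatorname{cm}(\Phi-z)\le1/n$, and (2.1) gives the first bound. The second follows because $\{z:d(z)>r-\eta\}$ is open and nonempty for each $\eta>0$. $\square$

For example, suppose Template D starts at such a point $z$ and forms a frame in $\mathcal G$ by any rule depending only on $z$ and $\mathcal G$. By Theorem 2.1 there is a quadratic with Hessian $LI$ for which that frame is minimal, although the minimizer is at least $n\,d(z)/2$ away. By comparison, let $\mathcal G=h\mathbb Z^n$ and $z\in\mathcal G$. The cell of the frame $\{z\pm he_i\}$ is a cube, and $\Gamma(z,\Phi)=h\sqrt n/2=r$.

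Sets which are not frames can do better. The improvement is limited by the main theorem of [14]. It states that there is an absolute constant $C_0$ such that, for $n<N\le 2n$, no polytope with $N$ vertices in the unit ball contains a ball about the origin of radius greater than $C_0\sqrt{N-n}/n$.

**Corollary 3.2.** *For every admissible set $\mathcal G$ and $1\le k\le n$,*

$$
\Gamma_k(\mathcal G)\ge \frac{rn}{2C_0\sqrt k}.
$$

*Proof.* Let $z\notin\mathcal G$, and let $\Phi\subset\mathcal G$ have at most $n+k$ points. If $\Gamma(z,\Phi)$ is finite, then $0<\operatorname{cm}(\Phi-z)\le C_0\sqrt k/n$. Now apply (2.1) and let $d(z)$ approach $r$. $\square$

## 4. The main result

Corollary 3.2 takes no account of which directions $\mathcal G$ makes available. It is now shown that its order is nevertheless attained by every admissible set.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every $n\ge2$, every $1\le k\le n$, and every admissible set $\mathcal G\subset\mathbb R^n$ with covering radius $r$,*

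$$
c\,\frac{rn}{\sqrt k}\le\Gamma_k(\mathcal G)\le C\,\frac{rn}{\sqrt k}.
$$

Only the upper bound remains to be proved. Throughout this section a center is fixed, and coordinates are translated and scaled so that $z=0$ and $r=1$. The cell $\mathcal C(0,\Phi)$ is written as $\mathcal C(\Phi)$. No attempt is made to obtain small constants.

### 4.1. A basis of admissible vectors

If the vectors $4e_1,\dots,4e_n$ are rounded to $\mathcal G$, the errors may all be parallel. The matrix of errors can then have norm $\sqrt n$. The remedy is to stretch the targets in those directions where the errors accumulate. Stretching changes the errors, and so the stretch is found as a fixed point.

The following result of Marcus, Spielman, and Srivastava [11, Theorem 1.4] is needed. Let $v_1,\dots,v_m$ be independent, finitely supported random vectors with $\sum\mathbb E\,v_iv_i^T=I$ and $\mathbb E\|v_i\|^2\le\epsilon$ for each $i$, where $\epsilon>0$. Then, with positive probability,

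$$
\Big\|\sum v_iv_i^T\Big\|\le(1+\sqrt\epsilon)^2. \tag{4.1}
$$

**Theorem 4.2.** *There exist $x_1,\dots,x_n\in\mathcal G$ such that*

$$
\sum_{i=1}^n\|x_i\|^2\le121n
\qquad\text{and}\qquad
\Big\|\sum_{i=1}^n a_ix_i\Big\|\ge\|a\|\quad\forall a\in\mathbb R^n.
$$

*Proof.* For $t\in\mathbb R^n$ let $X(t)$ be the random point which equals $x\in\mathcal G$ with probability proportional to $\max\{0,\,2-\|x-t\|\}$. These weights sum to at least 1, and only finitely many are nonzero as $t$ ranges over a bounded set. Hence

$$
S(t)=\mathbb E\,(X(t)-t)(X(t)-t)^T
$$

is continuous in $t$, and its trace is at most 4.

Let $\mathcal S$ be the compact convex set of symmetric positive semidefinite matrices with trace at most $4n$. For $S\in\mathcal S$ put $M=(I+S)^{1/2}$. The map $S\mapsto\sum_{i=1}^nS(4Me_i)$ sends $\mathcal S$ continuously into itself. By Brouwer's theorem it has a fixed point $S$, which is used from now on.

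Let $x_1,\dots,x_n$ be independent, with $x_i$ distributed as $X(4Me_i)$, and put $v_i=M^{-1}(x_i-4Me_i)$. Since $\|M^{-1}\|\le1$, each $\|v_i\|\le2$. Moreover,

$$
\sum_{i=1}^n\mathbb E\,v_iv_i^T+\sum_{i=1}^n(M^{-1}e_i)(M^{-1}e_i)^T=M^{-1}(S+I)M^{-1}=I.
$$

Apply (4.1) with $\epsilon=4$ to the $v_i$ together with the constant vectors $M^{-1}e_i$. This gives an outcome for which $V=[v_1,\dots,v_n]$ satisfies $\|V\|\le3$.

For this outcome $X=[x_1,\dots,x_n]=M(4I+V)$, and so $\|Xa\|\ge\|(4I+V)a\|\ge\|a\|$. Finally,

$$
\|X\|_F\le4\|M\|_F+2\sqrt n\le(4\sqrt5+2)\sqrt n<11\sqrt n. \qquad\square
$$

### 4.2. Completing the frame

The natural way to close this basis to a frame is to round $-\sum x_i$. That vector may have length of order $n$, in which case its constraint on $g$ is too weak by a factor of $n$. Instead, about $\log_4n$ basis vectors are discarded, and the sum is canceled in stages using the dimensions which this frees. Each rounding error is carried into the next stage, as in sigma-delta quantization [6].

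**Theorem 4.3.** *Let $T=20000n$. There exist a set $\Phi_0\subset\mathcal G$ of at most $n+1$ points, vectors $y_1,\dots,y_n$, and numbers $c_i\ge\frac12\|y_i\|^2$ with $\sum_{i=1}^n c_i\le T$, which have the following property. For each $g\in\mathcal C(\Phi_0)$, the vector $\alpha\in\mathbb R^n$ with $\alpha_i=g^Ty_i$ satisfies*

$$
\alpha_i\le c_i\ \ \forall i,\qquad \tfrac35\|g\|\le\|\alpha\|,\qquad \|\alpha\|_1\le T. \tag{4.2}
$$

*Proof.* Let $p$ be the least integer with $4^p\ge n$, so that $1\le p<n$ and $4^p<4n$. Take $x_{p+1},\dots,x_n$ from Theorem 4.2. Their sum $s$ satisfies $\|s\|\le11n$. Let $u_1,\dots,u_p$ be orthonormal vectors orthogonal to $x_{p+1},\dots,x_n$, and put $u_{p+1}=0$.

Set $w_0=4^{-p}s$. For $j=0,\dots,p$ choose $\xi_j\in\mathcal G$ within distance 1 of $2^j(3u_{j+1}-w_j)$, and define

$$
y_j=2^{-j}\xi_j=3u_{j+1}-w_j+\delta_j,\qquad w_{j+1}=4(w_j+y_j)=12u_{j+1}+4\delta_j.
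$$

Here $\|\delta_j\|\le2^{-j}$, and hence $\|w_j\|\le16$ and $\|y_j\|\le20$. Put $y_i=x_i$ for $i>p$, and let

$$
\Phi_0=\{\xi_0,\dots,\xi_p,x_{p+1},\dots,x_n\}.
$$

First the singular values of $Y=[y_1,\dots,y_n]$ are estimated. For $1\le j\le p$,

$$
y_j=(3u_{j+1}-12u_j)+(\delta_j-4\delta_{j-1}).
$$

The second bracket has norm at most $9\cdot2^{-j}$, and the squares of these bounds sum to at most 27. Split $a\in\mathbb R^n$ into its first $p$ components $a'$ and the remainder $a''$. The combination $\sum_{j\le p}a_j(3u_{j+1}-12u_j)$ has norm at least $9\|a'\|$, and it is orthogonal to $\sum_{i>p}a_ix_i$. Therefore

$$
\|Ya\|\ge\sqrt{81\|a'\|^2+\|a''\|^2}-\sqrt{27}\,\|a'\|
\ge\left(\tfrac{36}5-\sqrt{27}\right)\|a'\|+\tfrac35\|a''\|\ge\tfrac35\|a\|.
$$

Since $Y$ is square, $Y^T$ obeys the same bound. This is the second part of (4.2).

Next define $c_j=2^{j-1}\|y_j\|^2$ for $0\le j\le p$, and $c_i=\frac12\|y_i\|^2$ for $i>p$. With $\alpha_0=g^Ty_0$, the constraints defining $\mathcal C(\Phi_0)$ are exactly $\alpha_i\le c_i$ for $0\le i\le n$. They imply

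$$
|\alpha_i|\le2c_i-\alpha_i. \tag{4.3}
$$

Let $\lambda_j=4^{p-j}$ for $0\le j\le p$, and $\lambda_i=1$ for $i>p$. The terms $\lambda_jy_j=4^{p-j-1}w_{j+1}-4^{p-j}w_j$ telescope to $\delta_p-s$. Hence

$$
\sum_{i=0}^n\lambda_iy_i=\delta_p,
\qquad\text{while}\qquad
\sum_{i=0}^n\lambda_ic_i\le400\cdot4^p+61n\le1661n.
$$

Every $\lambda_i\ge1$, and so $\sum c_i\le T$. Multiplying (4.3) by $\lambda_i$, summing, and using $\|\delta_p\|\le\frac12$ gives

$$
\|\alpha\|_1\le3322n+\tfrac12\|g\|\le3322n+\tfrac56\|\alpha\|_1,
$$

which yields the last part of (4.2). $\square$

In particular $\Gamma(0,\Phi_0)\le5T/3$, which settles the case of bounded $k$.

### 4.3. Additional points

The remaining points are used to control a small number of linear functions of $g$. Their own rounding errors may again be parallel, and these are controlled by successively smaller groups of further points.

**Theorem 4.4.** *Let $A$ be a matrix with $n$ rows and rank at most $\rho$, where $\rho\ge1$. Suppose $\|A\|_F^2\le H$ and $H\ge16\rho$. Then there is a set $\Psi\subset\mathcal G$ of at most $514\rho$ points such that*

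$$
\|A^Tg\|\le\tfrac14\|g\|+2H/\sqrt\rho\qquad\forall g\in\mathcal C(\Psi).
$$

*Proof.* A single reduction step is described first. It has parameters $\tau\ge0$ and $\ell\ge4$. Let $\sigma_j$ and $v_j$ be the singular values and left singular vectors of $A$. For each $j$ with $\sigma_j>\tau$, place in $\Psi$ two admissible points $\pm\ell v_j+d_j^\pm$, where $\|d_j^\pm\|\le1$. Since $(\ell+1)^2/2\le\ell^2$, each $g\in\mathcal C(\Psi)$ satisfies

$$
|g^Tv_j|\le\ell+\ell^{-1}\left((g^Td_j^+)^2+(g^Td_j^-)^2\right)^{1/2}
$$

for these $j$. Let $A'$ have the corresponding vectors $\sigma_jd_j^\pm/\ell$ as its columns. As $\|A^Tg\|^2=\sum\sigma_j^2(g^Tv_j)^2$, the triangle inequality gives

$$
\|A^Tg\|\le\tau\|g\|+\ell\|A\|_F+\|A'^Tg\|,
\qquad
\|A'\|_F^2\le2\|A\|_F^2/\ell^2. \tag{4.4}
$$

Apply this step to $A$ with $\tau=0$ and $\ell=\sqrt{H/\rho}$. At most $2\rho$ points are used, the middle term in (4.4) is at most $H/\sqrt\rho$, and the new matrix $A_1$ has $\|A_1\|_F^2\le2\rho$.

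For $i=1,2,\dots$ obtain $A_{i+1}$ from $A_i$ using $\tau=2^{-i-2}$ and $\ell=4$. Then $\|A_i\|_F^2\le16\rho\,8^{-i}$, and so at most $256\rho\,2^{-i}$ singular values of $A_i$ exceed $\tau$. Eventually none does, the last term in (4.4) is absent, and the process stops.

In all, at most $2\rho+512\rho$ points are used. The values of $\tau$ sum to at most $\frac14$. The middle terms for $i\ge1$ sum to at most $16\sqrt\rho/(\sqrt8-1)$, which is less than $H/\sqrt\rho$. Adding the inequalities (4.4) gives the result. $\square$

### 4.4. Proof of Theorem 4.1

The bound $\|\alpha\|_1\le T$ permits all of $\alpha$ to lie in one component. The additional points will force $\alpha$ to be spread over about $k$ blocks, which reduces its 2-norm by a factor of order $\sqrt k$.

Let $q=\lfloor(k-1)/1028\rfloor$. If $q=0$, then $k\le1028$ and $\Phi_0$ suffices. Otherwise $k/2056\le q\le n$.

Call an index $i\in\{1,\dots,n\}$ *heavy* if $c_i>T/q$, and *light* otherwise. There are at most $q$ heavy indices. Assign each light index, independently and uniformly, to one of $q$ blocks. For each block $B$ define

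$$
c_B=\sum_{i\in B}c_i,\qquad y_B=\sum_{i\in B}y_i-\frac1q\sum_{i\ \mathrm{light}}y_i.
$$

Each $y_B$ is a sum of independent vectors with mean zero. Hence

$$
\mathbb E\sum_B\|y_B\|^2\le\sum_{i=1}^n\|y_i\|^2\le2T.
$$

Two distinct light indices share a block with probability $1/q$, and so

$$
\mathbb E\sum_Bc_B^2\le\sum_{i\ \mathrm{light}}c_i^2+\frac{T^2}q\le\frac{2T^2}q.
$$

Dividing each sum by its bound and adding shows that some assignment has both $\sum\|y_B\|^2\le4T$ and $\sum c_B^2\le4T^2/q$. Fix such an assignment.

Let the columns of $A$ be the vectors $y_B$ and the heavy vectors $y_i$. Theorem 4.4 applies with $\rho=2q$ and $H=6T$, and supplies a set $\Psi$ of at most $1028q\le k-1$ points. Thus $\Phi=\Phi_0\cup\Psi$ has at most $n+k$ points.

Let $g\in\mathcal C(\Phi)$. Summing (4.3) over a block and using $\|\alpha\|_1\le T$ gives

$$
\sum_{i\in B}|\alpha_i|\le2c_B+|g^Ty_B|+T/q.
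$$

The 2-norm of $\alpha$ on each block is at most this sum, and the heavy components of $\alpha$ are components of $A^Tg$. Therefore

$$
\tfrac35\|g\|\le\|\alpha\|\le\|A^Tg\|+\frac{4T}{\sqrt q}+\frac T{\sqrt q}\le\tfrac14\|g\|+\frac{14T}{\sqrt q}.
$$

Hence $\Gamma(0,\Phi)\le40T/\sqrt q\le Cn/\sqrt k$. The center was arbitrary, and undoing the scaling completes the proof. $\square$

## 5. Generating frames

Section 4 gives no efficient way of finding its points, and it allows some of them to be at distance of order $r\sqrt n$ from the center. For the frames used by Template D both drawbacks can be removed.

For a unit vector $u$, let $x$ be any admissible point within distance $r$ of $z+9ru$, and write $Q(u)=(x-z)/\|x-z\|$. Then $8r\le\|x-z\|\le10r$, and the angle between $u$ and $Q(u)$ is at most $\theta=\arcsin\frac19$. Also let $\theta'=\arcsin\frac18$.

Exchanging vectors to increase a determinant is a familiar way of keeping a dual basis short [2, 4]. The algorithm below also penalizes the sum of the vectors. This makes the cone they generate wide enough for one further rounding to complete a positive basis.

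**Algorithm F.**

1. For $i=1,\dots,n$ choose a unit vector $u$ orthogonal to $v_1,\dots,v_{i-1}$, and set $v_i=Q(u)$.
2. Let $b_1,\dots,b_n$ be the basis dual to $v_1,\dots,v_n$. Set $w=\sum_{i=1}^n v_i$, $a=w/\max\{1,\|w\|\}$, and $t_i=b_i-a+3.2v_i$ for each $i$.
3. If the angle between $t_i$ and $v_i$ exceeds $\theta'$ for some $i$, replace that $v_i$ by $Q(t_i/\|t_i\|)$ and go to step 2.
4. Set $v_0=Q(-w/\|w\|)$. Return the set $\Phi$ of admissible points which gave $v_0,\dots,v_n$.

**Theorem 5.1.** *For every admissible set and every center $z$, Algorithm F stops after $O(n)$ evaluations of $Q$ and $O(n^3)$ operations in exact arithmetic. It returns a frame of $n+1$ points, at distances between $8r$ and $10r$ from $z$, for which*

$$
\operatorname{cm}(\Phi-z)\ge\frac1{7(n+1)}.
$$

*Proof.* Let $\psi(w)=\frac12(1+\|w\|^2)$ if $\|w\|\le1$, and $\psi(w)=\|w\|$ otherwise. Then $\nabla\psi(w)=a$, and both $\psi$ and $\nabla\psi$ have Lipschitz constant 1. Progress is measured by

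$$
P=\big|\det[v_1,\dots,v_n]\big|\,e^{-\psi(w)}.
$$

Suppose step 3 replaces $v_i$ by $v_i+\Delta$. Both are unit vectors, and so $\|\Delta\|^2=-2v_i^T\Delta$. The change $\beta$ in $\psi$ satisfies $\beta\le a^T\Delta+\frac12\|\Delta\|^2$ and $|\beta|\le\|\Delta\|\le2$. In this range $e^\beta\le1+\beta+1.1\beta^2$, whence

$$
e^\beta\le1+a^T\Delta+1.6\|\Delta\|^2=1+(a-3.2v_i)^T\Delta.
$$

The determinant is multiplied by $1+b_i^T\Delta$, which is therefore at least $e^\beta+t_i^T\Delta$. Now $\|t_i\|\ge t_i^Tv_i=4.2-a^Tv_i\ge3.2$, and so

$$
t_i^T\Delta\ge3.2(\cos\theta-\cos\theta')>0.005.
$$

Thus the vectors remain a basis, and $P$ grows by a factor of at least $1+0.005e^{-2}$. After step 1, $P\ge e^{-n}\cos^n\theta$, and $P\le1$ always. Hence there are $O(n)$ replacements. Each requires a rank one update of the dual basis, at a cost of $O(n^2)$ operations.

At termination $t_i=(4.2-a^Tv_i)v_i+d_i$, where $d_i$ is orthogonal to $v_i$ and $\|d_i\|\le\tau(4.2-a^Tv_i)$, with $\tau=\tan\theta'=1/\sqrt{63}$. Consequently

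$$
b_i=v_i+\big(a-(a^Tv_i)v_i\big)+d_i. \tag{5.1}
$$

The last two terms are orthogonal to $v_i$, and their norms sum to at most

$$
\sqrt{1-(a^Tv_i)^2}+\tau|a^Tv_i|+4.2\tau\le\sqrt{1+\tau^2}+4.2\tau<1.54.
$$

Hence $\|b_i\|\le1.84$ for all $i$.

Since $b_i^Tw=1$ for every $i$, the vector $w$ is nonzero. It is now shown that $1/\|w\|\ge0.47$. This is clear if $\|w\|\le1$. Otherwise $a=w/\|w\|$, and $\gamma=a^Tv_i$ lies in $[0,1]$ for some $i$. For that $i$, (5.1) gives

$$
1/\|w\|=a^Tb_i\ge\gamma+1-\gamma^2-4.2\tau\ge0.47.
$$

Put $\mu_i=-b_i^Tv_0$, so that $v_0+\sum_{i=1}^n\mu_iv_i=0$. Let $\phi\le\theta$ be the angle between $v_0$ and $-w$. Each $\mu_i$ is within $1.84\sin\theta<0.205$ of the common value $\cos\phi/\|w\|$, which is at least $0.467$. Therefore $\min\mu_i\ge0.262$ and $\max\mu_i\le2.6\min\mu_i$.

With $s=1.84/\min\mu_i$, any unit vector $u$ can be written as

$$
u=sv_0+\sum_{i=1}^n(b_i^Tu+s\mu_i)v_i.
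$$

The coefficients are nonnegative, and their sum is at most $7.03+1.84(1+2.6)n\le7(n+1)$. Taking the inner product with $u$ shows that $\max_i u^Tv_i\ge1/(7(n+1))$. Finally, $n+1$ vectors which positively span form a positive basis. $\square$

Combining this with (2.1) and Theorem 3.1 gives explicit constants for frames.

**Corollary 5.2.** *Every admissible set in $\mathbb R^n$ with covering radius $r$ satisfies*

$$
\tfrac12nr\le\Gamma_+(\mathcal G)\le35(n+1)r.
$$

Take the frame size to be $h=r$. The vectors $(x-z)/h$ from Algorithm F have lengths in $[8,10]$. Their cosine measure is bounded below independently of $z$ and $\mathcal G$, and so every limit of such positive bases is a positive basis. Hence these frames meet condition G2 and Assumption 2.1 of [13] with the length bound $K=10$, in every dimension. No values of $f$ are needed to form them.

## 6. Concluding remarks

The gradient bound obtainable from a minimal set of $n+k$ admissible points about the worst center has been determined up to absolute constants for $1\le k\le n$. Its order depends on the admissible set only through the covering radius. Circular symmetries or random elements may help a method to find descent on particular problems, but they cannot strengthen this guarantee by more than a constant factor.

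The results also separate the costs of two features of Template D. Relative to the coordinate frame about a cubic grid point, freeing the center costs a factor of order $\sqrt n$ when any $2n$ admissible points may be used. Requiring those points to form a positive basis costs a second factor of order $\sqrt n$. The second factor can be recovered by using positive spanning sets with at most $2n$ members.

The lower bounds concern what follows from comparisons with the center. They do not limit gradient estimates formed from the function values themselves. The upper bound for general $k$ has a large constant and is not constructive. Whether it can be attained efficiently, using only points within a fixed multiple of $r$ from the center, is not settled here.
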